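# A Short Convergence Proof for the Zhao–Li Path-Following Algorithm for Nonlinear $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main global convergence theorem of Zhao and Li [*Comput. Optim. Appl.,* 34 (2006), pp. 183–214]. The theorem concerns their regularized path-following algorithm, run in a narrow neighborhood on a solvable complementarity problem with a continuously differentiable $P_*$-mapping. If the regularization exponent $p$ is at most one, or if the solution set is bounded, the iterates are bounded and accumulate only at solutions. For $p<1$ these are scaled least 2-norm solutions. The original proof treats bounded solution sets through a separate stability theorem for $P_0$ problems. We show that this case follows from the case $p=1$, because an auxiliary run of the algorithm produces a strictly feasible point. The whole proof uses only calculus and compactness.

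**Key words.** Nonlinear complementarity problems, $P_*$-mappings, path-following algorithms, Tikhonov regularization, strict feasibility.

## 1. Introduction

Given $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a point of the set

$$S^*=\{x\in R^n:\ x\ge 0,\ f(x)\ge 0,\ x^Tf(x)=0\}.$$

Write $u\circ v$ for the componentwise product of two vectors, and for $\kappa\ge0$ put

$$\mathcal K=\Big\{d\in R^n:\ \sum_i d_i+\kappa\sum_i\max\{d_i,0\}\ge 0\Big\}.$$

The mapping $f$ is a *$P_*$-mapping* if, for some $\kappa\ge 0$,

$$(x-z)\circ(f(x)-f(z))\in\mathcal K\quad\text{for all }x,z\in R^n. \tag{1}$$

Monotone mappings correspond to $\kappa=0$. The set $\mathcal K$ is a closed cone, and a vector of $\mathcal K$ stays in $\mathcal K$ when its components are increased. We use these facts without further mention. Moreover, for a scalar $C\ge0$ and a vector $g\ge 0$,

$$Ce-g\in\mathcal K\quad\Longrightarrow\quad e^Tg\le(1+\kappa)nC, \tag{2}$$

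where $e$ is the vector of ones. This holds because no component of $Ce-g$ exceeds $C$.

The central path of a $P_*$ problem requires a strictly feasible point, that is, some $z>0$ with $f(z)>0$ (see [3]). Such a point exists exactly when $S^*$ is nonempty and bounded [6]. To allow unbounded solution sets, Zhao and Li [7] added a Tikhonov term to the central path equations. For fixed $a\in R^n$ with $a>0$, $b\in R^n$ and $p>0$, their *regularized central path* consists of the positive zeros $w=(x,y)$, for $\theta\in(0,1)$, of

$$\mathcal H(w,\theta)=\begin{pmatrix}x\circ y-\theta a\\ y-(1-\theta)(f(x)+\theta^px)-\theta b\end{pmatrix}. \tag{3}$$

In [8] they gave a predictor-corrector algorithm that follows this path. Their main global convergence result [8, Theorem 3.3] has two parts. The first allows any nonempty $S^*$ and takes $p\le1$. The second allows any $p>0$ and takes $S^*$ nonempty and bounded.

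The proof of the second part relies on two results imported from [7]. One is a growth property of $P_0$-mappings, a class containing the $P_*$-mappings. The other is a stability theorem, which bounds the solutions of all slightly perturbed and regularized problems at once. Stability results of this type are usually obtained from degree theory or the mountain pass theorem (see [1, 2, 5]).

The aim of this note is to prove both parts, under the original hypotheses, without any of these tools. The main observation is the following. When $p=1$, the second block of (3) gives, along the path,

$$(1-\theta)f(x)=y-\theta\big((1-\theta)x+b\big).$$

If $S^*$ is bounded and $b$ is sufficiently negative, the right-hand side is positive once $x$ is near $S^*$. So the first part of the theorem supplies a strictly feasible point. The second part then follows from the same inequality as the first, with this point in place of a solution.

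Several ingredients come from earlier work. Comparing an iterate with a solution and dividing by $\theta^p$ is the idea of [8, Lemma 3.1 and Theorem 3.1]; working in $\mathcal K$ reduces that computation to one substitution. Our line search analysis is the usual Armijo argument, made uniform on compact sets so that it gives both well-definedness and the decrease of $\theta$ to zero. Bounding iterates by means of a strictly feasible point is standard in interior-point theory [3]. The existence of that point is known [6], but we have not seen it derived from an auxiliary run as it is here.

Section 2 states the algorithm and analyzes one iteration. Section 3 proves the theorem, and Section 4 contains some closing comments.

*Notation:* Vector inequalities are componentwise. The symbol $\|\cdot\|$ denotes the infinity norm and its induced matrix norm, and $\nabla\mathcal H$ is the Jacobian of $\mathcal H$ with respect to $w$. Throughout, $f$ is a continuously differentiable $P_*$-mapping.

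## 2. The path-following algorithm

We begin with the solvability of the Newton equations. The proof differentiates (1), as is done for $P_0$-mappings in [4].

**Lemma 2.1.** *If $w>0$ and $\theta\in(0,1)$, then $\nabla\mathcal H(w,\theta)$ is nonsingular.*

*Proof.* A vector $(u,v)$ in the kernel satisfies

$$y\circ u+x\circ v=0,\qquad v=(1-\theta)(\nabla f(x)u+\theta^pu).$$

The first equation gives $u\circ v\le0$, so the second gives $u\circ(\nabla f(x)u)\le-\theta^pu\circ u$. Applying (1) to $x+tu$ and $x$, dividing by $t^2$ and letting $t\to0$, we get $u\circ(\nabla f(x)u)\in\mathcal K$. Hence $-u\circ u\in\mathcal K$. By (2) with $C=0$ we have $u=0$, and then $v=0$. $\square$

For $\beta>0$, the algorithm works in the neighborhood

$$\Omega=\{(w,\theta):\ w>0,\ 0<\theta<1,\ \|\mathcal H(w,\theta)\|\le\beta\theta\}.$$

Its first trial step along a direction $\Delta$ is

$$\tau(w,\theta,\Delta)=\min\big\{1,\ (1-\theta)\sup\{t>0:\ w+t\Delta\ge0\}\big\}.$$

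Because of the factor $1-\theta$, steps of at most this length keep $w$ positive.

**Algorithm 2.1** (Zhao and Li [8]). Fix $p>0$ and $\alpha_1,\alpha_2,\sigma,\eta\in(0,1)$. Choose $a>0$, $b$, $\beta>0$ and $(w^0,\theta_0)\in\Omega$. Given $(w,\theta)=(w^k,\theta_k)$, compute $(w^{k+1},\theta_{k+1})=(w^+,\theta^+)$ as follows.

*Step 1 (Predictor).* Solve $\nabla\mathcal H(w,\theta)\hat\Delta=-\mathcal H(w,0)$. Put $\hat w=w+\tau(w,\theta,\hat\Delta)\hat\Delta$ and $\hat\theta=\|\mathcal H(\hat w,0)\|$. If $\hat\theta\le\eta\theta$ and $\|\mathcal H(\hat w,\hat\theta)\|\le\beta\hat\theta$, set $(w^+,\theta^+)=(\hat w,\hat\theta)$ and skip Steps 2 and 3.

*Step 2 (Corrector).* Solve $\nabla\mathcal H(w,\theta)\Delta=-\mathcal H(w,\theta)$ and put $\tau=\tau(w,\theta,\Delta)$. Set $w^+=w+\lambda\Delta$, where $\lambda$ is the first of $\tau,\alpha_1\tau,\alpha_1^2\tau,\dots$ with

$$\|\mathcal H(w+\lambda\Delta,\theta)\|\le(1-\sigma\lambda)\|\mathcal H(w,\theta)\|.$$

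*Step 3 (Reduction).* Set $\theta^+=(1-\gamma)\theta$, where $\gamma$ is the first of $\alpha_2,\alpha_2^2,\dots$ with

$$\|\mathcal H(w^+,(1-\gamma)\theta)\|\le\beta(1-\gamma)\theta.$$

**Remark 2.1.** This is Algorithm 2.1 of [8] with its steps grouped. The stopping test is omitted because the theorem concerns the infinite sequence. The case $\mathcal H(w,\theta)=0$, listed separately in [8], is included here: it gives $\Delta=0$ and $w^+=w$.

The next result contains everything we need about the individual steps.

**Proposition 2.1.** *For each compact set $Q\subset\Omega$ there is an $r<1$ such that an iteration started at any $(w,\theta)\in Q$ is well defined and yields $(w^+,\theta^+)\in\Omega$ with $\theta^+\le r\theta$.*

*Proof.* Both directions exist by Lemma 2.1, and all trial points are positive. In particular $\hat\theta\ge\|\hat x\circ\hat y\|>0$. An accepted predictor therefore lies in $\Omega$ and has $\theta^+\le\eta\theta$.

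Now consider Steps 2 and 3. All constants below are uniform over $Q$. Put $h=\|\mathcal H(w,\theta)\|\le\beta\theta$. By Lemma 2.1 and compactness, $\|\nabla\mathcal H^{-1}\|\le M$ on $Q$ for some $M$, so $\|\Delta\|\le Mh\le M\beta$. The components of $w$ and the number $1-\theta$ are bounded away from zero on $Q$. Hence $\tau\ge\tau_0$ for some $\tau_0>0$.

Since $\nabla\mathcal H$ is uniformly continuous on compact sets, there is a $\lambda_0\in(0,1)$ such that

$$\|\nabla\mathcal H(w+\lambda\Delta,\theta)-\nabla\mathcal H(w,\theta)\|\le(1-\sigma)/M\quad\text{for }0\le\lambda\le\lambda_0.$$

For these $\lambda$, the mean value inequality gives

$$\|\mathcal H(w+\lambda\Delta,\theta)\|\le(1-\lambda)h+\lambda(1-\sigma)h=(1-\sigma\lambda)h.$$

Thus Step 2 ends with $\lambda\ge\lambda_1:=\min\{\tau_0,\alpha_1\lambda_0\}$.

The points $w^+$ lie in a bounded set, and $\theta$ is bounded away from zero. So $\mathcal H(w^+,\cdot)$ has a uniform Lipschitz constant $L$ on $[(1-\alpha_2)\theta,\theta]$. For $0<\gamma\le\alpha_2$ it follows that

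$$\|\mathcal H(w^+,(1-\gamma)\theta)\|\le(1-\sigma\lambda_1)\beta\theta+L\gamma\theta.$$

The right-hand side is at most $\beta(1-\gamma)\theta$ when $\gamma\le\gamma_0:=\sigma\lambda_1\beta/(L+\beta)$. As $\gamma_0<1$, Step 3 ends with $\gamma\ge\alpha_2\gamma_0$. Take $r=\max\{\eta,1-\alpha_2\gamma_0\}$. $\square$

Taking $Q$ to be a single point shows that the algorithm generates an infinite sequence in $\Omega$ with $\theta_k$ decreasing.

## 3. Global convergence and accumulation points

In this section $S^*\neq\emptyset$ and $0<\beta<\min_ia_i$. We write $(x,y,\theta)$ for the $k$th iterate $(x^k,y^k,\theta_k)$, and $C$ for positive constants independent of $k$. Membership in $\Omega$ gives a vector $c=c^k$ such that

$$\theta(a-\beta e)\le x\circ y\le2\theta a,\qquad y=(1-\theta)(f(x)+\theta^px)+\theta c,\qquad\|c-b\|\le\beta. \tag{4}$$

In particular, $\{y^k\}$ is bounded whenever $\{x^k\}$ is.

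Let $z\ge0$. Multiply (1) by $1-\theta$, substitute for $(1-\theta)f(x)$ from (4), and use $(x-z)\circ y\le x\circ y\le2\theta a$. This gives the basic relation

$$2\theta a+(z-x)\circ\big[(1-\theta)(\theta^px+f(z))+\theta c\big]\in\mathcal K. \tag{5}$$

If $z\in S^*$, then $(z-x)\circ f(z)=-x\circ f(z)\le0$, so this term may be dropped. Dividing by $(1-\theta)\theta^p$, we obtain

$$x\circ(z-x)+\rho_k\big[2a+(z-x)\circ c\big]\in\mathcal K,\qquad\text{where }\rho_k=\frac{\theta_k^{1-p}}{1-\theta_k}. \tag{6}$$

**Lemma 3.1.** *Let $S^*\ne\emptyset$ and $0<\beta<\min_ia_i$. For every $p>0$ we have $\theta_k\to0$, and each accumulation point of $\{w^k\}$ has the form $(\hat x,f(\hat x))$ with $\hat x\in S^*$. If $p\le1$, then $\{w^k\}$ is bounded.*

*Proof.* We first show that $\{w^k\}$ is bounded whenever $\{\rho_k\}$ is. Fix $z\in S^*$. The $i$th component of the vector in (6) is a quadratic in $x_i$ with leading coefficient $-1$ and bounded remaining coefficients. It is therefore at most $C-x_i^2/2$. Hence $Ce-\frac12x\circ x\in\mathcal K$, and (2) bounds $x$. Since $\theta_k\le\theta_0<1$, this applies when $p\le1$.

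Now let $p>0$, and suppose that $\theta_k\ge\bar\theta>0$ for all $k$. Then $\{\rho_k\}$ is bounded, and so is $\{w^k\}$. The inequalities $x_iy_i\ge\bar\theta(a_i-\beta)>0$ then keep all components of $w^k$ away from zero. Thus the closure of $\{(w^k,\theta_k)\}$ is a compact subset of $\Omega$. Proposition 2.1 gives $\theta_k\le r^k\theta_0$ with $r<1$, a contradiction. So $\theta_k\to0$, and the claim about accumulation points follows by taking limits in (4). $\square$

The next statement is known from [6]. We derive it from the case $p=1$ of Lemma 3.1.

**Lemma 3.2.** *If $S^*$ is nonempty and bounded, there is a $z>0$ with $f(z)>0$.*

*Proof.* Choose $B>0$ such that $x^*<Be$ for all $x^*\in S^*$, and put $x^0=(2B+8)e$. Multiplying $f$ by a positive constant preserves (1), the set $S^*$ and the signs of the components of $f$. We may therefore assume that $f(x^0)\ge-e$.

Consider the auxiliary run of Algorithm 2.1 from $x^0$ with

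$$p=1,\quad\theta_0=\tfrac12,\quad y^0=e,\quad a=2x^0,\quad b=2e-f(x^0)-\tfrac12x^0,\quad\beta=1.$$

Here $\mathcal H(w^0,\theta_0)=0$ and $\beta<\min_ia_i$, so Lemma 3.1 applies. A subsequence of this run converges to a solution, and hence some iterate satisfies $0<x<Be$. Also $c\le b+e\le-Be$. At that iterate, (4) gives

$$(1-\theta)f(x)=y-\theta\big((1-\theta)x+c\big)>0.$$

Take $z=x$. $\square$

The theorem uses two kinds of distinguished solutions, defined as in [8].

**Definition 3.1.** *A point $\hat x\in S^*$ is the least element solution if $\hat x\le z$ for all $z\in S^*$. It is a scaled least 2-norm solution if there is a $\delta\ge0$ such that each $z\in S^*$ admits an index $j$ with*

$$\hat x^T(\hat x-z)+\delta\,\hat x_j(\hat x_j-z_j)\le0. \tag{7}$$

We can now prove [8, Theorem 3.3].

**Theorem 3.1.** *Let $f$ be a continuously differentiable $P_*$-mapping with $S^*\ne\emptyset$, and let $\{(x^k,y^k)\}$ be generated by Algorithm 2.1 with $0<\beta<\min_ia_i$.*

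*(i) If $0<p\le1$, the sequence is bounded, so it has an accumulation point. Every accumulation point has the form $(\hat x,f(\hat x))$ with $\hat x\in S^*$. If $p<1$, each such $\hat x$ is a scaled least 2-norm solution. If $p<1$ and the least element solution $x^*$ exists, the whole sequence converges to $(x^*,f(x^*))$.*

*(ii) If $S^*$ is bounded, then for every $p>0$ the sequence is bounded, so it has an accumulation point. Every accumulation point has the form $(\hat x,f(\hat x))$ with $\hat x\in S^*$.*

*Proof.* (i) The claims for $p\le1$ are in Lemma 3.1. Let $p<1$, so that $\rho_k\to0$. For an accumulation point $\hat x$ and any $z\in S^*$, taking limits in (6) gives

$$q:=\hat x\circ(z-\hat x)\in\mathcal K.$$

Let $q_j$ be the largest component of $q$. By the definition of $\mathcal K$, we have $q_j\ge0$ and $e^Tq+\kappa nq_j\ge0$. This is (7) with $\delta=\kappa n$.

If $z=x^*$ is the least element solution, then $0\le z\le\hat x$, and so $q\le-(\hat x-z)\circ(\hat x-z)$. Now (2) with $C=0$ gives $\hat x=x^*$. The sequence is bounded and has only one accumulation point, so it converges.

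(ii) By Lemma 3.1, it remains to bound $\{x^k\}$. Take $z$ from Lemma 3.2 and put $s=(1-\theta)f(z)+\theta c$. Then (5) reads

$$\big[2\theta a+(1-\theta)\theta^p\,x\circ(z-x)+z\circ s\big]-x\circ s\in\mathcal K.$$

The bracket is at most $Ce$, because $x\circ(z-x)\le\frac14z\circ z$ and $s$ is bounded. Since $\theta_k\to0$, we have $s\ge\frac12f(z)$ for all large $k$. For these $k$, (2) yields

$$f(z)^Tx^k\le2(1+\kappa)nC.$$

As $f(z)>0$ and $x^k>0$, the sequence $\{x^k\}$ is bounded. $\square$

## 4. Final remarks

Both parts of Theorem 3.1 come from relation (5), tested at a solution for part (i) and at a strictly feasible point for part (ii). The proof needs no fixed point theorem, no stability theorem, no theory of $P$-matrices, and not even the existence of the regularized central path. It does use the $P_*$ property throughout, so it does not reprove the $P_0$ results of [7]. The other theorems of [8], such as those on wide neighborhoods and on the local rate, are not treated here.

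The boundedness of $S^*$ in part (ii) cannot be dropped for any $p>1$. Take $n=1$ and $f=0$, so that $S^*=[0,\infty)$, and choose

$$\theta_0=\tfrac12,\quad x^0=3\cdot2^p,\quad y^0=1,\quad a=2x^0,\quad b=-1,\quad\beta=1.$$

Then $\mathcal H(w^0,\theta_0)=0$ and $\beta<a$, so $\theta_k\to0$ by Lemma 3.1. In (4) we have $c\le0$, and therefore $\theta(a-1)\le xy\le\theta^px^2$. Hence $x^k\to\infty$.
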